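# ALMOST EVERYWHERE NORMALITY, AND ITS FAILURE, IN INFINITE HORIZON OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the infinite horizon maximum principle holds in normal form for almost every initial state. The control set is compact, the data are continuous and $C^1$ in the state, and the usual growth and convexity conditions hold. The answer is yes in dimensions one and two, with no discount, controllability or lower bound on the cost. It is no in every higher dimension. For any $0<\lambda<\delta$ we construct a problem in $\mathbb R^3$ with discount rate $\lambda$, smooth time dependent $\delta$-Lipschitz dynamics and a smooth bounded running cost, in which all optimal solutions from almost every initial state are strictly abnormal. An autonomous problem in $\mathbb R^4$ has the same property on an open set of initial states. In any dimension, normality holds at almost every initial time and state where the velocity set has codimension at most one, and this bound is sharp. If the value function is continuous, then all optimal solutions from almost every such point share an initial co-state, which satisfies a transversality condition. If the Hamiltonian is also of class $C^{1,1}$, they share their trajectory.

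**Keywords.** Infinite horizon problem, value function, abnormal extremal, transversality condition, Denjoy–Young–Saks theorem.

## 1. Introduction

Models of economic growth lead to the problem

$$V(t_0,x_0)=\inf\int_{t_0}^\infty L(t,x(t),u(t))\,dt, \tag{1.1}$$

where the infimum is taken over the solutions of

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U\ \text{ a.e.},\qquad x(t_0)=x_0\in\mathbb R^n. \tag{1.2}$$

The standard example is the discounted cost $L=e^{-\lambda t}\ell$. An optimal pair $(\bar x,\bar u)$ is *normal* if some solution of the adjoint system

$$-p'(t)=D_xf(t,\bar x(t),\bar u(t))^*p(t)-L_x(t,\bar x(t),\bar u(t)) \tag{1.3}$$

satisfies, for a.e. $t$, the maximality condition

$$\langle p(t),\bar x'(t)\rangle-L(t,\bar x(t),\bar u(t))=H(t,\bar x(t),p(t)), \tag{1.4}$$

where $H(t,x,p)=\max_{u\in U}\big(\langle p,f(t,x,u)\rangle-L(t,x,u)\big)$. Otherwise the pair is *strictly abnormal*, and the maximum principle holds only with the cost deleted from (1.3) and (1.4). This cannot happen on a bounded interval with a free end point. Halkin [9] showed that it can happen on the half-line.

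The earlier work closest to ours falls into four groups.

1. Normality at every initial state follows when the discount dominates the growth of perturbations, cf. [3, 4, 5]. For instance, let $f$ be $\delta$-Lipschitz in $x$ with $f(t,0,u)$ bounded, and let $\ell\ge0$ be bounded and Lipschitz in $x$. If $\lambda>\delta$, then all optimal pairs are normal [7, Lemma 3.6, Theorem 6.1].

2. Without asymptotic assumptions one still has necessary conditions with a transversality relation, cf. [10], but they may be abnormal.

3. Cannarsa and Frankowska [7, Theorem 4.1] proved normality wherever $V(t_0,\cdot)$ has a Fréchet subgradient. For $L\ge0$, under a convexity assumption, this covers a dense subset of the domain of $V(t_0,\cdot)$. They ask in [7, Remark 1.1] how far their approach extends to costs without an integrable lower bound.

4. On bounded intervals, abnormality is caused by end point constraints; see [18] for recent normality criteria. For sub-Riemannian distances, density results are in [1, 16]. Rifford [15] obtained almost everywhere results for certain classes of distributions, and the idea of studying the value function along lines is present in his work. The recent example of [12], an end point map without regular values, concerns singular curves in general: the minimizing ones there end in a null set.

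A dense set may be null. So the theorem of [7] leaves open whether Halkin's phenomenon is exceptional or can be the rule. We answer this question under assumptions (H) of Section 3: $U$ is compact, the data are continuous and $C^1$ in $x$, $f$ has linear growth, and the extended velocity sets are convex.

*In dimension three it can be the rule, even for a smooth discounted problem.* For any $0<\lambda<\delta$ we construct a time dependent problem in the class described in item 1 such that, for every $t_0\in[0,1]$ and almost every $x_0$, optimal pairs exist and are all strictly abnormal, cf. Theorem 6.1. Their restrictions to bounded intervals are normal, so the phenomenon is due to the infinite horizon alone. Thus "dense" in [7] cannot be improved to "of positive measure", and the threshold $\delta$ cannot be lowered by discarding a null set of initial states. Corollary 6.4 gives an autonomous example on an open subset of $\mathbb R^4$.

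*In dimensions one and two it is always exceptional.* For every $t_0$ and almost every $x_0$, all optimal pairs are normal, cf. Theorem 4.2. Singular controls are allowed, and $L$ need not be bounded below. In dimension three, dropping the lower bound can leave no normal optimal pair at any initial state for $t_0\in[0,1]$, cf. Corollary 6.5. These two results address [7, Remark 1.1] as far as normality is concerned.

*In any dimension, one uncontrolled direction is harmless and two are not.* All optimal pairs are normal at almost every $(t_0,x_0)$ where $f(t_0,x_0,U)$ has affine dimension at least $n-1$, cf. Theorem 4.1 and Remark 6.3. If $V$ is continuous, these pairs share an initial co-state, which is related to the derivatives of $V$ along the system, cf. Theorem 5.1. For a $C^{1,1}$ Hamiltonian, the points of this region with several optimal trajectories then form a null set, cf. Corollary 5.2.

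The positive results rest on one observation. Up to a smooth term, $V$ is monotone along trajectories, so it is differentiable along a given flow at almost every point. At such points a needle variation can be performed with a negative length. This lets us steer the other variations onto a fixed line, where a one-variable theorem applies.

The negative results start from a function of two variables with a direction of infinite descent at almost every point. This phenomenon is related to Nikodym sets [14] and to an example of Besicovitch [6]. Continuous functions with infinite directional derivatives on a set of positive measure were constructed in [11]. We need a Hölder version with an estimate valid at every point. We build it by successive corrugations in the manner of Nash [13], localizing the directions by a partition of unity as in [8]. Our examples are $C^\infty$, and we make no claim about analytic data or the case $\lambda=\delta$.

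Section 2 collects the real variable tools and Section 3 constructs the variations. Sections 4 and 5 treat arbitrary and continuous value functions, respectively. Section 6 contains the counterexamples. The proof of one standard lemma is postponed to the appendix.

## 2. Some Elements of Real Analysis

"Null" and "almost everywhere" refer to Lebesgue measure. For $Z\subset\mathbb R\times\mathbb R^n$ we set $Z_t=\{x:(t,x)\in Z\}$. The set where a function $V$ is finite is $dom(V)$. Convex cones contain the origin, and $\operatorname{pr}K$ is the projection of $K\subset\mathbb R^n\times\mathbb R$ on $\mathbb R^n$.

**Definition 2.1.** Let $S\subset\mathbb R\times\mathbb R^n$ be compact, $V:S\to\mathbb R$ be continuous and $z=(t_0,x_0)\in S$. A convex cone $K\subset\mathbb R^n\times\mathbb R$ is *realized at $z$ on $S$* if for any $(w_1,c_1),\dots,(w_k,c_k)\in K$ there is a $C^1$ map $y$, from a neighborhood of $0\in\mathbb R^k$ to $\mathbb R^n$, such that $y(0)=x_0$, $\partial_jy(0)=w_j$ and

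$$V(t_0,y(\varepsilon))\le V(z)+\sum_j\varepsilon_jc_j+o(|\varepsilon|)\quad\text{whenever }\varepsilon\in\mathbb R^k_+,\ (t_0,y(\varepsilon))\in S.$$

By a linear substitution, it suffices to check this for generators of $K$.

**Lemma 2.2.** *Let $S,V$ be as above and $\nu\in\mathbb R^n\setminus\{0\}$. There is a Borel set $Z\subset S$, with all sections $Z_t$ null, such that for each $z\in S\setminus Z$ there is $q\in\mathbb R$ with the following properties. For every cone $K$ realized at $z$ on $S$:*

*i) if $(w_j,c_j)\in K$, the vectors $w_1,\dots,w_k,\nu$ span $\mathbb R^n$, and $\sum w_j=\rho\nu$, then $\sum c_j\ge\rho q$;*

*ii) if $\operatorname{pr}K+\mathbb R\nu=\mathbb R^n$, then some $p_0\in\mathbb R^n$ satisfies $c+\langle p_0,w\rangle\ge0$ for all $(w,c)\in K$.*

*Proof.* For $z=(t,x)\in S$ consider the quotients $(V(t,x+h\nu)-V(z))/h$ with $(t,x+h\nu)\in S$. Let $a(z)$ be their upper limit as $h\to0+$ and $b(z)$ their lower limit as $h\to0-$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. These are Borel functions, since $S$ is compact and $V$ is continuous. Let $Z$ be the set where no real $q$ satisfies $b(z)\le q\le a(z)$.

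We first show that $Z$ meets each line of direction $(0,\nu)$ in a null set. This is part of the Denjoy–Young–Saks theorem [17, Ch. IX], and the argument is short. Let $h$ be the coordinate on the line. The set $\{a<+\infty\}$ is a countable union of sets $A$ on each of which $V-Nh$ is nonincreasing for some integer $N$. By Lebesgue's theorem, almost every point of $A$ is a two-sided accumulation point of $A$ at which $V|_A$ has a finite derivative. This derivative serves as $q$. The set $\{b>-\infty\}$ is treated symmetrically, and elsewhere any $q$ will do. By Fubini's theorem, each $Z_t$ is null.

Let $z=(t_0,x_0)\in S\setminus Z$. On either side of zero there is a sequence $h_l\to0$ such that

$$(t_0,x_0+h_l\nu)\in S,\qquad V(t_0,x_0+h_l\nu)\ge V(z)+qh_l-o(|h_l|). \tag{2.1}$$

To prove i), take $y$ from Definition 2.1 and let $\Pi$ be the orthogonal projection on $\nu^\perp$. The map $\Pi(y-x_0)$ is a submersion at $0$, and its differential vanishes on $e=(1,\dots,1)$. Hence there is a $C^1$ curve $\varepsilon(\sigma)=\sigma e+o(\sigma)$ with

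$$y(\varepsilon(\sigma))=x_0+\eta(\sigma)\nu,\qquad\eta(\sigma)=\rho\sigma+o(\sigma).$$

For small $\sigma>0$ we have $\varepsilon(\sigma)\in\mathbb R^k_+$. If $\eta$ vanishes along a sequence $\sigma_l\to0+$, then $\rho=0$ and $\sum c_j\ge0$. Otherwise $\eta$ has a constant sign for small $\sigma>0$. By continuity it takes the values $h_l$ of that sign at some $\sigma_l\to0+$. Then (2.1) gives $q\rho\sigma_l\le\sigma_l\sum c_j+o(\sigma_l)$, and i) follows.

To prove ii), choose $(w_j,c_j)\in K$ such that the $\Pi w_j$ are the vectors of a basis of $\nu^\perp$ and their opposites. Let $(\rho\nu,c)\in K$. Applying i) to this element together with the $\theta(w_j,c_j)$, and letting $\theta\to0+$, we get $c\ge\rho q$. Therefore

$$\pi(y)=\inf\{c-\rho q:\ (w,c)\in K,\ \rho\in\mathbb R,\ w-\rho\nu=y\}$$

satisfies $\pi(0)=0$. It is also subadditive, positively homogeneous and less than $+\infty$ everywhere, hence finite. Any linear minorant $-\langle p_0,\cdot\rangle$ of $\pi$ is as required. □

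By a *field* we mean a continuous map $g:\mathbb R\times\mathbb R^n\to\mathbb R^n$ with continuous $D_xg$ and linear growth in $x$, locally uniformly in $t$. The flow $X^g_s(z)$ of $(1,g)$ on $\mathbb R\times\mathbb R^n$ is $C^1$ in $(s,z)$. Let $V:\mathbb R\times\mathbb R^n\to[-\infty,+\infty]$. For $z\in dom(V)$ set

$$D_gV(z)=\lim_{s\to0}\frac{V(X^g_s(z))-V(z)}{s} \tag{2.2}$$

when the limit exists and is finite. We call $g$ *admissible for $V$ with cost $k$* if $k$ is continuous and $s\mapsto V(X^g_s(z))+\int_0^sk(X_r^g(z))\,dr$ is nondecreasing for every $z$.

**Lemma 2.3.** *Let $V$ be Lebesgue measurable.*

*i) If $g$ is admissible, then $D_gV$ exists a.e. in $dom(V)$.*

*ii) Let $V$ be real valued and continuous, and let $g_1,\dots,g_n$ be admissible. If $g=\sum m_ig_i$ with real constants $m_i$ of sum one, then $D_gV=\sum m_iD_{g_i}V$ a.e.*

*iii) Consider countably many fields $g$ as in i) or ii). Up to a null set, $dom(V)$ is a countable union of compact sets $S$ such that $V|_S$ is continuous and, for each $g$, $D_gV|_S$ is continuous and the limit (2.2) is uniform on $S$.*

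The proof is in the appendix.

## 3. Value Function and Variations

We take the data to be defined for all real times.

*Assumptions* **(H)**:

i) *$U\subset\mathbb R^m$ is compact and nonempty;*

ii) *$f$, $L$, $D_xf$ and $L_x$ are continuous on $\mathbb R\times\mathbb R^n\times U$;*

iii) *$|f(t,x,u)|\le\mu(t)(1+|x|)$ for a continuous function $\mu$;*

iv) *for all $(t,x)$, the set $\{(f(t,x,u),L(t,x,u)+r):u\in U,\ r\ge0\}$ is convex.*

This is more regularity than in [7], but $L$ need not be bounded below. The integral in (1.1) is understood as the upper limit of the integrals over $[t_0,T]$, so $V$ takes values in $[-\infty,+\infty]$. A pair is *optimal* if its cost is finite and equal to $V(t_0,x_0)$.

We call an extended real function $V$ *dominated* if it is Lebesgue measurable and every trajectory-control pair satisfies

$$V(s,x(s))\le V(t,x(t))+\int_s^tL(r,x(r),u(r))\,dr\qquad\forall\,s\le t. \tag{3.1}$$

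A pair defined on an interval is *calibrated* if $V$ is finite along it and (3.1) is an equality. Normality on an interval is defined by (1.3) and (1.4) on that interval.

**Proposition 3.1.** *Assume (H). The value function is dominated, each $V(t,\cdot)$ is Lebesgue measurable, and optimal pairs are calibrated.*

*Proof.* Inequality (3.1) and the last claim are the dynamic programming principle. Controls form a Polish space for the $L^1_{loc}$ topology, and the integral over $[t_0,T]$ is continuous in $(T,t_0,x_0,u)$. So the cost is a Borel function. The strict sublevel sets of $V$ and $V(t,\cdot)$ are thus projections of Borel sets, and are Lebesgue measurable. □

By (H) iv) and Filippov's selection lemma, (3.1) also holds along solutions of $x'=\sum m_if(t,x,u_i(t))$, with integrand $\sum m_iL(t,x,u_i(t))$, whenever $m_i\ge0$ and $\sum m_i=1$. In particular, convex combinations of the fields $f(\cdot,\cdot,u)$ are admissible for every dominated function.

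Let $(\bar x,\bar u)$ be a pair on $[t_0,T[$, where $T\le+\infty$ and $\bar x(t_0)=x_0$. Let $\Phi$ solve $\Phi'=D_xf(t,\bar x,\bar u)\Phi$ with $\Phi(t_0)=I$, and let $p_*$ solve (1.3) with $p_*(t_0)=0$. For a control $u$ write

$$\tilde f(t)=f(t,\bar x(t),u(t))-\bar x'(t),\qquad\tilde L(t)=L(t,\bar x(t),u(t))-L(t,\bar x(t),\bar u(t)).$$

The *cone of variations* $K$ is the convex cone generated by the vectors

$$(w,c)=\Big(-\int_{t_0}^{t_1}\Phi^{-1}\tilde f\,dt,\ \int_{t_0}^{t_1}\big(\tilde L-\langle p_*,\tilde f\rangle\big)dt\Big), \tag{3.2}$$

for all controls $u$ and all $t_1\in\,]t_0,T[$.

**Lemma 3.2.** *Assume (H).*

*i) If $c+\langle p_0,w\rangle\ge0$ on $K$, then the solution of (1.3) with $p(t_0)=p_0$ satisfies (1.4) a.e. in $[t_0,T[$.*

*ii) Let the pair be calibrated for a dominated $V$, and let $(w_j,c_j)$, $j=1,\dots,k$, be of the form (3.2). Then there is a $C^1$ map $y$ with $y(0)=x_0$, $\partial_jy(0)=w_j$ and*

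$$V(t_0,y(\varepsilon))\le V(t_0,x_0)+\sum_j\varepsilon_jc_j+o(|\varepsilon|)\quad\text{for }\varepsilon\in\mathbb R_+^k.$$

*Proof.* i) Since $p=p_*+(\Phi^{-1})^*p_0$, the vectors (3.2) satisfy $c+\langle p_0,w\rangle=\int_{t_0}^{t_1}(\tilde L-\langle p,\tilde f\rangle)dt$. Take $u$ constant on an arbitrary subinterval and equal to $\bar u$ elsewhere, and let the constant range over a countable dense subset of $U$.

ii) Extending the controls $u_j$ by $\bar u$, we may assume that $t_1$ is the same for all $j$. Let $x_\varepsilon$ solve

$$x'=f(t,x,\bar u)+\sum_j\varepsilon_j\big(f(t,x,u_j)-f(t,x,\bar u)\big),\qquad x(t_1)=\bar x(t_1).$$

Set $y(\varepsilon)=x_\varepsilon(t_0)$, and let $\gamma(\varepsilon)$ be the integral over $[t_0,t_1]$ of the same combination of costs along $x_\varepsilon$. Both maps are $C^1$ near $0$. For small $\varepsilon\in\mathbb R^k_+$, (3.1) and calibration give $V(t_0,y(\varepsilon))\le V(t_0,x_0)+\gamma(\varepsilon)-\gamma(0)$.

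The derivative $\xi=\partial_{\varepsilon_j}x_\varepsilon|_{\varepsilon=0}$ solves $\xi'=D_xf\,\xi+\tilde f$ with $\xi(t_1)=0$, so $\xi(t_0)=w_j$. Moreover $\langle p_*,\xi\rangle'=\langle L_x,\xi\rangle+\langle p_*,\tilde f\rangle$ has zero integral over $[t_0,t_1]$. Hence $\partial_j\gamma(0)=\int(\langle L_x,\xi\rangle+\tilde L)\,dt=c_j$. □

The next lemma supplies the needle variations of negative length.

**Lemma 3.3.** *Assume (H). Let $V$ be dominated, let $g_1,\dots,g_n$ be admissible with costs $k_1,\dots,k_n$, and let $g$ and $S$ be as in Lemma 2.3 iii). Let $K$ be the cone of variations of a calibrated pair starting at $z\in S$. Then the convex cone generated by $K$ and the vectors*

$$\big(g(z)-g_i(z),\ k_i(z)+D_gV(z)\big),\qquad i=1,\dots,n, \tag{3.3}$$

*is realized at $z$ on $S$.*

*Proof.* Take $y(\varepsilon)$ from Lemma 3.2. For small $a\in\mathbb R^n$ put $b=\sum a_i$ and

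$$z'=X^{g_n}_{-a_n}\circ\dots\circ X^{g_1}_{-a_1}(t_0,y(\varepsilon)),\qquad(t_0,Y(\varepsilon,a))=X^g_b(z').$$

Then $Y$ is $C^1$, with $\partial_{\varepsilon_j}Y(0)=w_j$ and $\partial_{a_i}Y(0)=g(z)-g_i(z)$. For $\varepsilon,a\ge0$, admissibility yields

$$V(z')\le V(z)+\sum\varepsilon_jc_j+\sum a_ik_i(z)+o(|\varepsilon|+|a|).$$

Suppose that $(t_0,Y)\in S$. Since $z'=X^g_{-b}(t_0,Y)$, the properties of $S$ give

$$V(t_0,Y)=V(z')+bD_gV(z)+o(|\varepsilon|+|a|).$$

The two relations together prove the lemma. □

## 4. Maximum Principle for Arbitrary Value Function

Denote by $\Omega$ the open set of those $(t,x)$ for which the affine hull of $f(t,x,U)$ has dimension at least $n-1$.

**Theorem 4.1.** *Assume (H). For a.e. $(t_0,x_0)\in\Omega\cap dom(V)$, every optimal pair at $(t_0,x_0)$ is normal.*

*More generally, let $V$ be any dominated function. For a.e. $z\in\Omega\cap dom(V)$, every calibrated pair that starts at $z$ or ends at $z$ is normal on its interval of definition.*

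*Proof.* Fix $u_1,\dots,u_n$ in a countable dense subset of $U$ and a coordinate vector $\nu$. Set $g_i=f(\cdot,\cdot,u_i)$ and $g=\frac1n\sum g_i$. These fields are admissible. Take the sets $S$ of Lemma 2.3 iii) and remove from each the null set of Lemma 2.2.

Let $z$ be a remaining point such that $E=\operatorname{span}\{g_i(z)-g_j(z)\}$ satisfies $E+\mathbb R\nu=\mathbb R^n$. The vectors $g(z)-g_i(z)$ span $E$ and have zero sum, so the convex cone that they generate is $E$. For any calibrated pair starting at $z$, Lemma 2.2 ii) therefore applies to the cone of Lemma 3.3. This cone contains $K$, so the pair is normal by Lemma 3.2 i). Every point of $\Omega$ satisfies $E+\mathbb R\nu=\mathbb R^n$ for one of the countably many choices of $u_1,\dots,u_n,\nu$.

For pairs that end at $z$, apply this result to the data $-f(-t,x,u)$, $L(-t,x,u)$ and the function $-V(-t,x)$, which is dominated for them. Time reversal preserves calibration. If $\hat p$ is a co-state for the reversed pair, then $-\hat p(-t)$ is one for the original pair. □

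**Theorem 4.2.** *Assume (H) and let $n\le2$. For every $t_0$ and a.e. $x_0\in dom(V(t_0,\cdot))$, every optimal pair at $(t_0,x_0)$ is normal.*

*Proof.* For an optimal pair $(\bar x,\bar u)$ at $(t_0,x_0)$ set $C=\operatorname{pr}K$. We distinguish cases according to the shape of $C$. The null sets that we discard do not depend on the pair.

*Step 1.* By Lusin's theorem, $dom(V(t_0,\cdot))$ is, up to a null set, a countable union of compact sets on which $V(t_0,\cdot)$ is continuous. Apply Lemmas 2.2 ii) and 3.2 to these sets and to all $\nu\in\mathbb Q^n\setminus\{0\}$. For a.e. $x_0$, an optimal pair is then normal as soon as $C+\mathbb R\nu=\mathbb R^n$ for some such $\nu$. This settles $n=1$. For $n=2$ it covers the cases where $C$ is a line or has nonempty interior.

If $C=\{0\}$, then $\tilde f=0$ a.e. for every control. So $\bar x$ is a trajectory for every control, $c\ge0$ on $K$ by (3.1) and calibration, and the pair is normal. It remains to consider $n=2$ and $C=\mathbb R_+w_0$ with $w_0\ne0$.

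*Step 2.* In this case, localizing (3.2) as in Lemma 3.2 i), we get

$$\bar x'(t)-f(t,\bar x(t),u)\in\mathbb R_+\Phi(t)w_0\qquad\text{for a.e. }t\ge t_0\text{ and all }u\in U. \tag{4.1}$$

Here $\Omega$ is the set where $f(t,x,U)$ is not a singleton. Thus $I=\{t>t_0:(t,\bar x(t))\in\Omega\}$ is open and nonempty. Let $\tau=\inf I$. Choose $\zeta\in\mathbb Q^2$ and a rational $t_1>\tau$ such that $\langle\zeta,\Phi(t)w_0\rangle\ge|\Phi(t)w_0|$ on $[\tau,t_1]$. The left side of (4.1) vanishes before $\tau$. Hence $x=\bar x$ satisfies

$$|x'(t)-f(t,x(t),u)|\le\langle\zeta,x'(t)-f(t,x(t),u)\rangle\qquad\text{for a.e. }t\in[t_0,t_1]\text{ and all }u\in U. \tag{4.2}$$

For an integer $N$, let $\mathcal X(\zeta,t_1,N)$ be the set of all trajectories on $[t_0,t_1]$ that satisfy (4.2) and $|x|\le N$. Let $k$ be a Lipschitz constant of $f$ in $x$ on this region. Given $x,y\in\mathcal X(\zeta,t_1,N)$, apply (4.2) to $x$ with the control of $y$:

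$$|x'-y'|\le\langle\zeta,x'-y'\rangle+(1+|\zeta|)k|x-y|.$$

Exchanging $x$ and $y$ and adding, we obtain $|x'-y'|\le(1+|\zeta|)k|x-y|$. By Gronwall's lemma, for each $t\in[t_0,t_1]$ the map $x(t)\mapsto x(t_0)$, $x\in\mathcal X(\zeta,t_1,N)$, is well defined and Lipschitz.

*Step 3.* Let $Z$ be the null set of Theorem 4.1, and let $\mathcal T$ be a countable dense set of times $t$ for which $Z_t$ is null. By Step 2, the countably many sets

$$\{x(t_0):\ x\in\mathcal X(\zeta,t_1,N),\ x(t)\in Z_t\},\qquad t\in\mathcal T\cap[t_0,t_1],$$

are null. Suppose that $x_0$ belongs to none of them, and pick $t_*\in\mathcal T\cap I$ with $t_*<t_1$. Then $(t_*,\bar x(t_*))\in(\Omega\cap dom(V))\setminus Z$. Theorem 4.1 gives solutions $p^-$ and $p^+$ of (1.3) that satisfy (1.4) on $[t_0,t_*]$ and on $[t_*,+\infty[$, respectively.

Extend both to $[t_0,+\infty[$ as solutions of (1.3). The quantity $\langle p^+(t)-p^-(t),\Phi(t)w_0\rangle$ is constant. If it is nonnegative, (4.1) gives

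$$\langle p^+(t),\bar x'(t)-f(t,\bar x(t),u)\rangle\ge\langle p^-(t),\bar x'(t)-f(t,\bar x(t),u)\rangle\qquad\forall\,u\in U,$$

so $p^+$ satisfies (1.4) on $[t_0,t_*]$ as well. If it is negative, then $p^-$ satisfies (1.4) on both intervals for the same reason. □

## 5. Transversality and Uniqueness for Continuous Value Function

In this section $V$ is real valued and continuous. This holds for $L=e^{-\lambda t}\ell$ with bounded $\ell$ and any $\lambda>0$, because $V$ is then a locally uniform limit of finite horizon value functions.

**Theorem 5.1.** *Assume (H) and that $V$ is real valued and continuous. Let $g_1,\dots,g_n$ be admissible fields, for instance $g_i=f(\cdot,\cdot,u_i)$. For a.e. $z=(t_0,x_0)$ at which $g_1(z),\dots,g_n(z)$ are affinely independent, there is $P\in\mathbb R^n$ such that*

$$-\langle P,g_i(z)-g_j(z)\rangle=D_{g_i}V(z)-D_{g_j}V(z)\qquad\forall\,i,j, \tag{5.1}$$

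*and every optimal pair at $z$ satisfies (1.3), (1.4) with $p(t_0)=P$.*

Relation (5.1) plays the role of the transversality condition $-p(t_0)=\nabla_xV(t_0,x_0)$ in the controlled directions. It does not require $V(t_0,\cdot)$ to have a subgradient.

*Proof.* Apply Lemma 2.3 ii), iii) to all fields $g=\sum m_ig_i$ with $m\in\mathbb Q^n$ and $\sum m_i=1$. Apply Lemma 2.2 to the resulting sets $S$ and to all coordinate vectors. Let $z\in S$ lie outside the exceptional sets. Choose a coordinate vector $\nu$ outside the hyperplane spanned by the $g_i(z)-g_j(z)$, and let $q$ be given by Lemma 2.2. Define $P$ by (5.1) and $\langle P,\nu\rangle=-q$. Write $D_i=D_{g_i}V(z)$.

Let $K$ be the cone of variations of any optimal pair at $z$, and let $(w,c)\in K$. Decompose

$$w=\rho\nu-\sum d_ig_i(z),\qquad\sum d_i=0.$$

Given $b>0$, choose $m\in\mathbb Q^n$ of sum one so close to $(1/n+d_i/b)_i$ that all the numbers $a_i=bm_i-d_i$ are positive. Then $\sum a_i=b$ and, for $g=\sum m_ig_i$,

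$$w+\sum a_i\big(g(z)-g_i(z)\big)=\rho\nu,\qquad bD_gV(z)=\sum(a_i+d_i)D_i.$$

By Lemma 3.3, we may apply Lemma 2.2 i) to $(w,c)$ and the vectors (3.3) multiplied by $a_i$. This gives

$$c+\sum d_iD_i+\sum a_i\big(k_i(z)+D_i\big)\ge\rho q.$$

Let $b\to0+$. Since $\langle P,w\rangle=\sum d_iD_i-\rho q$, we obtain $c+\langle P,w\rangle\ge0$. Lemma 3.2 i) completes the proof. □

**Corollary 5.2.** *Assume (H) and that $V$ is real valued and continuous. Suppose that $H$ is differentiable in $(x,p)$, with a gradient that is locally Lipschitz in $(x,p)$, locally uniformly in $t$. Then from a.e. point of $\Omega$ there is at most one optimal trajectory.*

*Proof.* Apply Theorem 5.1 with the $u_i$ in a countable dense subset of $U$. For a.e. $t$, the function

$$(x,p)\mapsto H(t,x,p)-\langle p,f(t,x,\bar u(t))\rangle+L(t,x,\bar u(t))$$

is nonnegative and vanishes at $(\bar x(t),p(t))$. Hence $(\bar x,p)$ solves $x'=H_p$, $p'=-H_x$ with initial value $(x_0,P)$. This Cauchy problem has at most one solution. □

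For autonomous problems the drift counts as a controlled direction.

**Corollary 5.3.** *Assume (H) with $f=f(x,u)$ and $L=e^{-\lambda t}\ell(x,u)$, where $\ell$ is bounded and $\lambda>0$. For a.e. $x_0$ such that the linear span of $f(x_0,U)$ has dimension at least $n-1$, all optimal pairs at $(0,x_0)$ are normal, with a common initial co-state. If $H$ is as in Corollary 5.2, they have the same trajectory.*

*Proof.* Since $V(t,x)=e^{-\lambda t}V(0,x)$, the zero field is admissible with cost $\lambda V$. Apply Theorem 5.1 with $g_n=0$ and $g_i=f(\cdot,u_i)$ for $i<n$, the $u_i$ ranging over a countable dense set. By Fubini's theorem the conclusion holds for some $t_0$ and a.e. such $x_0$, and a time shift carries it to $t_0=0$. Uniqueness follows as above. □

## 6. Abnormality at Almost Every Initial State

**Theorem 6.1.** *Let $0<\lambda<\delta$, $n=3$ and $U=[0,1]\times[-1,1]$. There are $C^\infty$ maps $f(t,x,u)$ and $\ell(t,x,u)\ge0$, affine in $u$, such that $f$ is $\delta$-Lipschitz in $x$, and $f(t,0,u)$, $\ell$ and each $x$-derivative of $\ell$ are bounded, with the following properties. For $L=e^{-\lambda t}\ell$ and every $t_0\in[0,1]$:*

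*i) $V(t_0,\cdot)$ is Hölder continuous, and an optimal pair exists at every $(t_0,x_0)$;*

*ii) every such pair is normal on every bounded interval $[t_0,T]$;*

*iii) for all $x_0$ in a dense $G_\delta$ set of full measure, every optimal pair at $(t_0,x_0)$ is strictly abnormal.*

In this problem the controller first chooses a direction in the plane and is later rewarded for moving in that direction. For almost every initial state, the reward per unit of displacement tends to infinity with time. Yet it is never optimal to move. The next lemma provides the function that makes this possible. Set $v(\theta)=(1,\theta)\in\mathbb R^2$.

**Lemma 6.2.** *Let $0<\alpha<1$. There are numbers $s_j\downarrow0$ and functions $W$, $\Theta$, $b_j$ $(j\ge1)$ on $\mathbb R^2$, $2\pi$-periodic in each variable, such that $W$ is $\alpha$-Hölder, $|\Theta|\le1$, the $b_j$ are smooth, and*

$$|b_j|\le1,\qquad s_j\operatorname{Lip}(b_j)\le2^{-j-1},\qquad D:=\sum_jb_j^2=+\infty\ \text{ a.e.}, \tag{6.1}$$

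$$W\big(\xi+sv(\Theta(\xi))\big)\le W(\xi)+s\Big(6-\sum_{j:\,s\le s_j}b_j(\xi)^2\Big)\qquad\forall\,\xi\in\mathbb R^2,\ s>0. \tag{6.2}$$

*Proof.* Let $a_j=2^{-j^2}$, so that $\sum_{j\ge1}a_j\le1$ and $\sum_{i>j}a_i\le4^{-j}a_j$. Fix a smooth $\eta\ge0$, supported in $]-1,1[$, with $\sum_{k\in\mathbb Z}\eta(\cdot-k)=1$. Start from $\Theta_0=D_0=0$ and $s_0=1$.

Suppose that $s_{j-1}$ and smooth periodic functions $\Theta_{j-1}$, $D_{j-1}$ are given. Choose $0<r_j\le s_{j-1}$ with

$$2r_j\operatorname{Lip}(\Theta_{j-1})\le2^{-j}a_j. \tag{6.3}$$

Put $m=2^j/a_j$, $\eta_k=\eta(m\Theta_{j-1}-k)$ and $\varphi_k(\xi)=\xi_2-k\xi_1/m$. Only finitely many $\eta_k$ are nonzero. For a multiple $N$ of $m$, define the smooth periodic functions

$$W_j=\frac1{a_jN}\sum_k\eta_k\cos(N\varphi_k),\qquad b_j=\sum_k\eta_k\sin(N\varphi_k),$$

and set $\Theta_j=\Theta_{j-1}+a_jb_j$ and $D_j=D_{j-1}+b_j^2$. We claim that for large $N$

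$$\|W_j\|_{C^\alpha}\le2^{-j},\qquad2\|W_j\|_\infty\le2^{-j}r_j, \tag{6.4}$$

$$\Big|\langle\nabla W_j,v(\theta)\rangle+b_j\frac{\theta-\Theta_{j-1}}{a_j}\Big|\le2\cdot2^{-j}\qquad\text{for }|\theta|\le1, \tag{6.5}$$

$$\int b_j^2e^{-D_{j-1}}\ge\frac15\int e^{-D_{j-1}}, \tag{6.6}$$

where the integrals are over $[0,2\pi]^2$.

As $N\to\infty$ we have $W_j=O(1/N)$ and $\nabla W_j=O(1)$, which gives (6.4). Next,

$$\langle\nabla W_j,v(\theta)\rangle=-\frac1{a_j}\sum_k\eta_k\sin(N\varphi_k)\Big(\theta-\frac km\Big)+O(1/N).$$

Where $\eta_k\neq0$ we have $|\Theta_{j-1}-k/m|\le2^{-j}a_j$, and (6.5) follows. Finally, by the Riemann–Lebesgue lemma, $b_j^2$ converges weakly to $\frac12\sum\eta_k^2$. This limit is at least $\frac14$, because at most two $\eta_k$ are nonzero at any point. This gives (6.6).

Fix such an $N$. Then choose $0<s_j\le r_j/2$ with $s_j\operatorname{Lip}(b_j)\le2^{-j-1}$. This completes the induction. Set $W=\sum W_j$ and $\Theta=\lim\Theta_j$.

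Since $e^{-x}\le1-x/2$ on $[0,1]$, (6.6) yields $\int e^{-D_j}\le\frac9{10}\int e^{-D_{j-1}}$. Hence $D=+\infty$ a.e.

To prove (6.2), write $\xi_s=\xi+sv(\Theta(\xi))$, so that $|\xi_s-\xi|\le2s$. For $s\le r_j$, (6.3) gives

$$\Big|\frac{\Theta(\xi)-\Theta_{j-1}(\xi_s)}{a_j}-b_j(\xi)\Big|\le4^{-j}+2^{-j}.$$

By (6.5), it follows that $\frac d{ds}W_j(\xi_s)\le-b_j(\xi_s)b_j(\xi)+4\cdot2^{-j}$ for $s\le r_j$. For $s\le s_j$ we also have $|b_j(\xi_s)-b_j(\xi)|\le2^{-j}$. Using (6.4) when $s>r_j$, we conclude that

$$\frac{W_j(\xi_s)-W_j(\xi)}s\le5\cdot2^{-j}+\begin{cases}-b_j(\xi)^2&\text{if }s\le s_j,\\ 1&\text{if }s_j<s\le r_j,\\ 0&\text{if }s>r_j.\end{cases}$$

The intervals $]s_j,r_j]$ are disjoint, so summing over $j$ gives (6.2). □

*Proof of Theorem 6.1.* Choose $\kappa>\lambda$ and $\epsilon>0$ with $\kappa+\epsilon<\delta$. Apply Lemma 6.2 with some $\alpha\in\,]\lambda/\kappa,1[$.

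*Step 1: the dynamics.* Let $\chi$ be smooth and nondecreasing, zero on $]-\infty,0]$, positive on $]0,+\infty[$ and equal to $1$ on $[1,+\infty[$. Put $\beta(t)=\epsilon\chi(t-2)e^{-\kappa t}$. Let $\omega\ge0$ be smooth, supported in $[-1,2]$ and positive on $[0,1]$, with $\int_1^2\omega>\pi$. For $y=(\xi,\vartheta)\in\mathbb R^2\times\mathbb R$ define

$$F(t,y,u)=\big(-\beta(t)u_1v(\sin\vartheta),\ \omega(t)u_2\big),\qquad f(t,x,u)=\kappa x+e^{\kappa t}F(t,e^{-\kappa t}x,u).$$

Then $f-\kappa x$ is bounded and $f$ is $(\kappa+\epsilon)$-Lipschitz in $x$. In the variable $y=e^{-\kappa t}x$ the system reads $y'=F(t,y,u)$.

Consider a trajectory starting from $(\xi_0,\vartheta_0)$ at a time $t_0\in[0,1]$. It has a limit $y_\infty=(\xi_\infty,\vartheta_\infty)$, and $\vartheta(t)=\vartheta_\infty$ for $t\ge2$. Setting $\sigma(t)=\int_t^\infty\beta u_1$ and $s=\sigma(t_0)$, we have

$$\xi(t)=\xi_\infty+\sigma(t)v(\sin\vartheta_\infty),\qquad0\le s\le\bar s:=\int\beta. \tag{6.7}$$

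*Step 2: a problem with a cost at infinity.* Let $\rho_j=2^{-j}s_j$. Choose $T_j\ge j+2$ such that

$$\int_{T_j}^\infty\beta\le\rho_j,\qquad e^{(\lambda-\kappa)T_j}\|b_j^2\|_{C^j}\le2^{-j}. \tag{6.8}$$

Define

$$R(t,\xi)=\sum_j\chi(t-T_j)b_j(\xi)^2,\qquad L_0(t,y,u)=\beta(t)u_1\big(9-R(t,\xi)\big),$$

$$\psi(\xi,s)=\sum_j\min(s,\rho_j)b_j(\xi)^2-7s,\qquad G(\xi,\vartheta)=\max_{0\le s\le\bar s}\big\{W(\xi+sv(\sin\vartheta))+\psi(\xi,s)\big\}.$$

The function $R$ is smooth and increases to $D$ as $t\to\infty$. By (6.1),

$$\rho_j\operatorname{Lip}(b_j^2)\le4^{-j}. \tag{6.9}$$

So $\psi$ is Lipschitz in $\xi$, uniformly in $s$, and $G$ is bounded and $\alpha$-Hölder.

Consider the functional $\mathcal I=G(y_\infty)+\int_{t_0}^\infty L_0\,dt$. For $t\ge T_j$ we have $\sigma(t)\le\min(s,\rho_j)$. Hence $b_j(\xi(t))^2\le b_j(\xi_\infty)^2+2^{-j}$ by (6.7) and (6.9). Therefore

$$\int_{t_0}^\infty\beta u_1R(t,\xi(t))\,dt\le\sum_j\min(s,\rho_j)\big(b_j(\xi_\infty)^2+2^{-j}\big)\le\psi(\xi_\infty,s)+8s.$$

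On the other hand, $G(y_\infty)\ge W(\xi_0)+\psi(\xi_\infty,s)$ by (6.7). It follows that

$$\mathcal I\ge W(\xi_0)+s. \tag{6.10}$$

Since $\rho_j\le2^{-j}s$ when $s>s_j$, we also have, for all $\xi$ and $s>0$,

$$\psi(\xi,s)\le s\Big(\sum_{j:\,s\le s_j}b_j(\xi)^2-6\Big).$$

By (6.2), this gives $G(\xi,\vartheta)=W(\xi)$ whenever $\sin\vartheta=\Theta(\xi)$. Now take $u_1=0$ and a constant $u_2\in\,]-1,1[$ that steers $\vartheta$ to a value $\vartheta^*$ with $\sin\vartheta^*=\Theta(\xi_0)$. For this control, $\mathcal I=W(\xi_0)$. Thus

$$\min\mathcal I=W(\xi_0),\quad\text{and every minimizer satisfies }\beta u_1=0\text{ a.e. and }\xi(\cdot)\equiv\xi_0. \tag{6.11}$$

*Step 3: the running cost.* For a smooth function $h(t,y)$, let $h^\bullet=\partial_th+\langle\nabla_yh,F\rangle$ be its derivative along the system. With a smooth, compactly supported mollifier $\phi$ on $\mathbb R^3$, set

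$$h(t,y)=\chi(t-2)\int G(y-e^{-\kappa t}z)\phi(z)\,dz.$$

Then $h=0$ for $t\le2$, and $h(t,\cdot)\to G$ uniformly as $t\to\infty$. Every derivative of the rescaled kernel in $(t,y)$ has zero mean. As $G$ is bounded and $\alpha$-Hölder, we get

$$|\partial_t^i\nabla_y^kh|\le C_{ik}\,e^{\kappa(k-\alpha)t}\qquad\text{for }i+k\ge1. \tag{6.12}$$

Define

$$\ell(t,x,u)=M+e^{\lambda t}(L_0+h^\bullet)(t,e^{-\kappa t}x,u).$$

Each differentiation in $x$ contributes a factor $e^{-\kappa t}$. Moreover, $F$ and its $y$-derivatives are $O(e^{-\kappa t})$. By (6.12), $h^\bullet$ and each of its $x$-derivatives are $O(e^{-\kappa\alpha t})$, and $\kappa\alpha>\lambda$. By (6.8), $e^{\lambda t}L_0$ and each of its $x$-derivatives are bounded. So $\ell$ has the stated properties when the constant $M$ is large.

The cost of any pair starting at $t_0\in[0,1]$ equals $\mathcal I+Me^{-\lambda t_0}/\lambda$. Hence (6.11) proves i).

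*Step 4: the co-states.* Let $(\bar x,\bar u)$ be optimal and $\bar y=e^{-\kappa t}\bar x$. Substitute

$$q(t)=e^{\kappa t}p(t)-\nabla_yh(t,\bar y(t)).$$

Along the pair we have $\nabla_y(h^\bullet)=\frac d{dt}\nabla_yh+D_yF^*\nabla_yh$. Therefore (1.3) and (1.4) become the same two conditions for $q$ and the data $(F,L_0)$.

By (6.11), $D_yF$ and $\nabla_yL_0$ vanish along the pair. So the adjoint system says that $q=(q_\xi,q_\vartheta)$ is constant. Maximality in $u_1$ is equivalent to

$$R(t,\xi_0)\le9+\langle q_\xi,v(\sin\vartheta_\infty)\rangle\qquad\text{for }t>2. \tag{6.13}$$

On a bounded interval, all the conditions hold for $q=(N,0,0)$ with $N$ large. This proves ii). On the half-line, (6.13) forces $D(\xi_0)<+\infty$. The set $\{D=+\infty\}$ has full measure, and it is a $G_\delta$ because $D$ is lower semicontinuous. This proves iii). □

**Remark 6.3.** For $t_0\in[0,1]$, the velocity set in this example is a nondegenerate segment. Add $n-3$ equations $x_i'=u_i\in[-1,1]$ that do not enter the cost. The resulting problem in $\mathbb R^n$ still satisfies i)–iii), and its velocity sets at these initial times have dimension $n-2$. Hence Theorem 4.2 fails for every $n\ge3$, and $n-1$ cannot be replaced by $n-2$ in Theorem 4.1.

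**Corollary 6.4.** *Let $0<\lambda<\delta$. There is an autonomous problem in $\mathbb R^4$ with discount rate $\lambda$, whose data $f(x,u)$ and $\ell(x,u)\ge0$ are $C^\infty$, affine in $u$ and $\delta$-Lipschitz in $x$, with $\ell$ bounded, that has the following property. For a.e. initial state in a nonempty open set, optimal pairs exist and are all strictly abnormal.*

*Proof.* Multiply $f-\kappa x$ and $\ell-M$ by $\zeta(e^{-\kappa t}x)$, where $\zeta:\mathbb R^3\to[0,1]$ is smooth, has compact support and a small gradient, and equals $1$ on a large ball. The problems with $t_0\in[0,1]$ and $|x_0|<1$ are unchanged, and the Lipschitz constant of $f$ stays below $\delta$.

Add the equation $x_4'=\kappa x_4$ and replace $t$ by $\kappa^{-1}\log(x_4/\Lambda)$. For $t\le-1$ we have $f=\kappa x$ and $\ell=M$, so the data extend smoothly to $x_4\le0$. In the variables $(t,y)$,

$$\partial_{x_4}=(\kappa\Lambda)^{-1}e^{-\kappa t}\big(\partial_t-\kappa\langle y,\nabla_y\rangle\big).$$

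Since $y$ is bounded on the support of $\zeta$, (6.8) and (6.12) show that the $x_4$-derivatives of $f-\kappa x$ and $\ell$ are $O(1/\Lambda)$, uniformly. For large $\Lambda$ the new dynamics are therefore $\delta$-Lipschitz. So is $\ell$ after multiplication by a small positive constant, which changes neither optimality nor normality.

Up to a time shift and a positive factor, the problem starting from $(x_0,\Lambda e^{\kappa t_0})$ is the previous one at $(t_0,x_0)$. The first three components of a co-state would give a co-state for that problem. The claim follows on the set $\{|x|<1\}\times\,]\Lambda,\Lambda e^\kappa[$. □

On this set the velocities span a plane in $\mathbb R^4$, so $n-1$ cannot be replaced by $n-2$ in Corollary 5.3 either.

In Theorem 6.1, normal optimal pairs still exist for a dense set of initial states, as [7] requires. Without a lower bound on $L$, they can disappear altogether.

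**Corollary 6.5.** *Let $f$ be as in Theorem 6.1. There is a $C^\infty$ cost $L$, affine in $u$, such that the following holds for every $t_0\in[0,1]$. All the integrals in (1.1) converge absolutely, $V(t_0,\cdot)$ is Hölder continuous, and optimal pairs exist for a.e. $x_0$. However, there is no $x_0$ with a normal optimal pair at $(t_0,x_0)$.*

*Proof.* Add $(e^{-R})^\bullet$ to the running cost of Theorem 6.1. Along any trajectory, (6.8) and (6.9) give

$$\int\beta u_1|\nabla_\xi R|\,dt\le\sum_j\rho_j\operatorname{Lip}(b_j^2)<+\infty.$$

Since $\partial_te^{-R}\le0$ and $0<e^{-R}\le1$, the new term is absolutely integrable. By dominated convergence,

$$|R(t,\xi(t))-R(t,\xi_\infty)|\le2\sum_j\min(\sigma(t),\rho_j)\operatorname{Lip}(b_j^2)\to0\qquad\text{as }t\to\infty.$$

So, up to a constant, the new cost is $\mathcal I+e^{-D(\xi_\infty)}$.

Its infimum is still $W(\xi_0)$. Indeed, let $s>0$ and $\vartheta_\infty$ vary arbitrarily close to $0$ and $\vartheta^*$. The points $\xi_\infty=\xi_0-sv(\sin\vartheta_\infty)$ cover a nonempty open set, so we may choose one with $D(\xi_\infty)=+\infty$. Along such choices, $\mathcal I\le G(y_\infty)+9s\to W(\xi_0)$.

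By (6.10), a pair is optimal exactly when it minimizes $\mathcal I$ and $D(\xi_0)=+\infty$. Step 4, with $h+e^{-R}$ in place of $h$, shows that no such pair is normal. □

## 7. Appendix

### 7.1. Proof of Lemma 2.3

For a field $g$, the map $\Psi(t,y)=X^g_t(0,y)$ is a $C^1$ diffeomorphism of $\mathbb R\times\mathbb R^n$. Set $\hat V=V\circ\Psi$. Then $(D_gV)\circ\Psi$ is the pointwise derivative of $\hat V$ in $t$.

If $g$ is admissible, each $\hat V(\cdot,y)$ is the sum of a nondecreasing extended real function and a $C^1$ function. It is finite on an interval, possibly empty, and differentiable a.e. there. By monotonicity, the existence and the uniformity of the limit (2.2) can be tested on rational $s$. So the sets involved are measurable, and Fubini's theorem gives i).

Now let $V$ be continuous. For $\varphi\in C_c^1(\mathbb R\times\mathbb R^n)$ define

$$\Lambda_g(\varphi)=-\int V\big(\partial_t\varphi+\operatorname{div}_x(\varphi g)\big).$$

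The Jacobian $J$ of $\Psi$ is positive and continuous, and $\partial_tJ=J\,(\operatorname{div}_xg)\circ\Psi$. A change of variables gives

$$\Lambda_g(\varphi)=-\int\hat V\,\partial_t\big(J\,\varphi\circ\Psi\big).$$

Consider the continuous, compactly supported functions $\psi$ with continuous $\partial_t\psi$. By mollifying $\psi$ or $\psi/J$, we see that both $C^1_c$ and $J\,C^1_c$ are dense in this class, for uniform convergence of $\psi$ and $\partial_t\psi$ with supports in a fixed compact set. Hence $\Lambda_g$ is a Radon measure if and only if the distribution $\partial_t\hat V$ is one. In that case $\Lambda_g$ is the image of $J\,\partial_t\hat V$ under $\Psi$.

We use the slicing theorem [2, Section 3.11]: if $\hat V$ is continuous and $\partial_t\hat V$ is a Radon measure, then $\hat V(\cdot,y)$ has locally bounded variation for a.e. $y$, and its pointwise derivative is a.e. the density of the absolutely continuous part of $\partial_t\hat V$. Consequently, whenever $\Lambda_g$ is a Radon measure, $D_gV$ exists a.e. and is the density of the absolutely continuous part of $\Lambda_g$.

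For an admissible field with cost $k$, the distribution $\partial_t\hat V+k\circ\Psi$ is nonnegative. So each $\Lambda_{g_i}$ is a Radon measure. Since $\sum m_i=1$, we have $\Lambda_g=\sum m_i\Lambda_{g_i}$, and ii) follows by taking densities.

Finally, iii) follows from the theorems of Lusin and Egorov. They apply because (2.2) can be tested on rational $s$, by monotonicity in case i) and by continuity in case ii). □
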